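# Limits to the suppression of reverberating activity by distributed transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the macroscopic equation of an inhibitory network with delays spread uniformly over $m$ time steps, the stationary state loses stability when the feedback gain exceeds $m$. A better distribution of delays is known to raise the limit of linear stability to about $4m^2/\pi^2$. We ask what gain can be tolerated if stability must be global, for every bounded nondecreasing response function of given maximal slope. We construct a single-peaked distribution that tolerates a gain asymptotic to $2m^2/\pi^2$, and prove that this constant is optimal among distributions with a bounded number of peaks. With no restriction on the peaks, the best constant is still strictly below $4/\pi^2$. If the network must forget its initial state under every bounded time-dependent stimulus, no distribution improves on the uniform one by a factor greater than $25/12$.

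## I. Introduction

Omi and Shinomoto [1] derived a recurrence equation for the mean activity of a network with transmission delays between $1$ and $m$. For uniformly distributed delays, they showed that the stationary state is linearly stable up to an inhibitory gain of $m$, and they found reverberating sequences under stronger inhibition. One may try to extend this range by reshaping the distribution, in three increasingly demanding senses:

1. The stationary state is linearly stable under every constant stimulus.
2. It is globally stable, whatever the shape of the monotone neuronal response.
3. The network forgets its initial state even when the stimulus varies in time.

The first problem has been solved in the theory of delayed feedback control. Dmitrishin and co-workers [2,3] showed that the supremum of the attainable gains is $\cot^2[\pi/(2m+2)]\sim4m^2/\pi^2$. A related linear problem in continuous time is treated in [4].

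The second is a problem of absolute stability. Sufficient conditions are classical [5,6], but even the general multiplier test can fail for a stable system [7]. In the other direction, linear stability does not imply global stability [8], and a destabilizing response can be constructed when a phase condition holds at a rational frequency [9]. These results examine a given system. We know of no earlier determination of the best gain over a class of delay distributions.

We show that the answer to the second problem is asymptotically half the answer to the first, provided that the number of peaks is bounded. The obstruction is a sequence of synchronous volleys, each stronger than the last. For the third problem, the value $m$ of [1] is optimal up to a constant factor.

Section II defines the critical gain and states the results. Section III establishes global stability, and Section IV shows how far it can extend. Section V treats time-dependent stimuli, and Section VI discusses what remains open. Two longer proofs are given in the Appendices.

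## II. The macroscopic state equation and its critical gain

We take as given the macroscopic equation of [1],
$$
X(t)=F\Big(W\sum_{d=1}^m\rho_dX(t-d)+S\Big),\qquad F(x)=\sqrt{\frac2\pi}\int_0^xe^{-s^2/2}ds, \tag{1}
$$
with $\rho_d\ge0$, $\sum_d\rho_d=1$ and $W<0$. Setting $K=\sqrt{2/\pi}\,|W|$ and $f(v)=F(S+\sqrt{\pi/2}\,v)$ turns it into
$$
X(t)=f(v(t)),\qquad v(t)=-K\sum_{d=1}^m\rho_dX(t-d). \tag{2}
$$

We call $K$ the *gain*. A *response* is any bounded nondecreasing function $f$ with Lipschitz constant at most $1$. For every response, Eq. (2) has exactly one stationary state. This state is *globally stable* if it is Lyapunov stable and attracts all solutions.

The *critical gain* $K_c(\rho)$ is the supremum of the gains at which global stability holds for every response. The property passes from one gain to all smaller ones, because $f(\lambda v)$ is a response for $0<\lambda\le1$.

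We say that $\rho$ has *at most $k$ peaks* if the nonzero differences $\rho_{d+1}-\rho_d$, with $\rho_0=\rho_{m+1}=0$, change sign at most $2k-1$ times. We prove three statements about $K_c$.

*For every $m$, there is a single-peaked distribution $\rho^*$ with*
$$
K_c(\rho^*)\ge K_m\equiv\frac{1}{1-\cos\frac{\pi}{m+2}}-1 . \tag{3}
$$

*For every fixed $k\ge1$,*
$$
\lim_{m\to\infty}\frac1{m^2}\sup\{K_c(\rho):\rho\text{ has at most }k\text{ peaks}\}=\frac{2}{\pi^2}. \tag{4}
$$

*With no restriction on the distribution,*
$$
\limsup_{m\to\infty}\frac1{m^2}\sup_\rho K_c(\rho)<\frac{4}{\pi^2}. \tag{5}
$$

Throughout, we write $p_0=1$, $p_d=K\rho_d$ for $1\le d\le m$, and $p_d=0$ otherwise. The polynomial $P(z)=\sum_dp_dz^d$ satisfies $P(1)=1+K$.

## III. Global stability analysis of the stationary state

### A. Uniformly distributed delays

First, let $\rho_d=1/m$ and $K<m$. The difference $\Delta$ of two solutions obeys
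$$
\Delta(t)=-k_t\sum_{d=1}^m\Delta(t-d),\qquad 0\le k_t\le K/m .
$$
Its partial sums $\sigma(t)$ therefore satisfy
$$
\sigma(t)=(1-k_t)\sigma(t-1)+k_t\sigma(t-m-1).
$$
Each of $\sigma(t),\dots,\sigma(t+m)$ is a convex combination of $\sigma(t-m),\dots,\sigma(t)$, with weight at least $(1-K/m)^m$ on $\sigma(t)$. The spread of $m+1$ consecutive values thus shrinks by a fixed factor every $m$ steps, and $\Delta$ decays exponentially.

Together with the linear instability for $K>m$ [1], this gives $K_c=m$. The argument also applies when the stimulus depends on time.

### B. Non-uniformly distributed delays

Next, we prove Eq. (3). Put $\ell=m+2$ and $\vartheta=\pi/\ell$, and define
$$
p_d^*=\frac{(\ell-d)\sin(d+1)\vartheta+(\ell-d-1)\sin d\vartheta}{\ell\sin\vartheta},\qquad 0\le d<\ell, \tag{6}
$$
with $p^*_d=0$ elsewhere. Then $p_0^*=1$, $p^*_{m+1}=0$, and the terms in between are positive. Their total is
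$$
\sum_{d\ge0} p_d^*=\frac{2}{\ell\sin\vartheta}\sum_{j=1}^{\ell-1}(\ell-j)\sin j\vartheta=\frac{\cot(\vartheta/2)}{\sin\vartheta}=1+K_m .
$$
Hence $\rho_d^*=p_d^*/K_m$, $1\le d\le m$, is a distribution of delays.

The differences $c_d=p_d^*-p_{d-1}^*$ are $c_0=1$ and
$$
c_d=\frac2\ell\Big[(\ell-d)\cos d\vartheta-\frac{\sin d\vartheta}{\sin\vartheta}\Big],\qquad 1\le d<\ell .
$$
They decrease for $1\le d\le\ell/2$ and are negative for $\ell/2\le d<\ell$. So $\rho^*$ has a single peak.

Let $q_j=\sqrt{2/\ell}\,\cos(j+\frac12)\vartheta$ for $0\le j<\ell$, and $q_j=0$ otherwise. Up to normalization, this is the first difference of the extremal sine sequence of Fejér and Egerváry–Szász, which is also used in [3]. The product formula for cosines gives $c_0=\sum_jq_j^2$ and $c_d=2\sum_jq_jq_{j+d}$ for $d\ge1$. Every finitely supported sequence $x$ therefore satisfies
$$
\sum_tx_t\sum_{d\ge0}c_dx_{t-d}=\sum_t\Big(\sum_jq_jx_{t-j}\Big)^2\ge0 . \tag{7}
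$$

We now apply the classical one-step multiplier argument [5,6]. Let $K=\lambda K_m$ with $0<\lambda<1$, and shift the variables so that the stationary state is $0$ and $f(0)=0$. Since $0\le f'\le1$ almost everywhere,
$$
\int_v^{v'}[f(s)-f(v)]\,ds\ge\tfrac12[f(v')-f(v)]^2 . \tag{8}
$$
In particular, $\Psi(t)=\int_0^{v(t)}f(s)\,ds-\frac12X(t)^2$ is nonnegative. Taking $v=v(t)$ and $v'=v(t-1)$ in Eq. (8) gives
$$
\Psi(t)-\Psi(t-1)\le X(t)[y(t)-y(t-1)],
$$
where
$$
y(t)=v(t)-X(t)=-\lambda\sum_{d\ge0}p_d^*X(t-d)-(1-\lambda)X(t).
$$

We sum over $2\le t\le T$ and apply Eq. (7) to $X$, set equal to zero outside $1-m\le t\le T$. The terms with $t\le1$ are at most quadratic in the initial data. This yields
$$
\frac{1-\lambda}{2}\Big[X(T)^2+\sum_{t\le T}\big(X(t)-X(t-1)\big)^2\Big]\le C\sum_{t=1-m}^0X(t)^2,
$$
with $C$ independent of $T$ and of the initial data.

Lyapunov stability follows, and so does $X(t)-X(t-1)\to0$. The latter implies $v(t)=-KX(t)+o(1)$. Since $X(t)v(t)\ge0$, we conclude that $X(t)\to0$. This proves Eq. (3).

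For example, $m=6$ gives
$$
\rho^*\approx(0.195,\ 0.244,\ 0.234,\ 0.180,\ 0.107,\ 0.040),\qquad K_6\approx12.14 .
$$
Equation (1) is then globally stable for all $S$ and $-15.2<W<0$. This range includes $W=-8.4$, $-10$ and $-12.6$, at which six uniformly distributed delays produce reverberation in [1].

## IV. Upper bounds on the critical gain

### A. Consequences of linear stability

Suppose that every response is globally stable at gain $K$. Then $P$ omits $(-\infty,0]$ on the closed unit disk. Otherwise $P(z)=-c\le0$ for some $|z|\le1$, and a response equal to $v/(1+c)$ near the origin has the nondecaying mode $z^{-t}$.

Thus $\sqrt P$ has positive real part and equals $1$ at the origin. Its other Taylor coefficients have modulus at most $2$ by Carathéodory's inequality, so
$$
0\le p_d\le4d\qquad(d\ge1). \tag{9}
$$

In Appendix A, we prove that the total gain is controlled by the values of $P$ inside the disk. For fixed $0<r<1$ and $m\to\infty$, uniformly over such $P$,
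$$
\frac{\pi^2}{m^2}P(1)\le\Big(\frac{(1-r)^2}{r}+o(1)\Big)P(r). \tag{10}
$$

Now take a sequence of such systems with $m\to\infty$, and put $\kappa=\liminf\pi^2K/m^2$. Along a subsequence, $P$ converges locally uniformly in the disk to a function $\bar P(z)=\sum_d\bar p_dz^d$. The Herglotz representation gives
$$
\bar P(z)=\Big(\int_{|\omega|=1}\frac{\omega+z}{\omega-z}\,d\mu(\omega)\Big)^2
$$
for a probability measure $\mu$. By dominated convergence and Eq. (10),
$$
h\equiv\lim_{r\uparrow1}(1-r)^2\bar P(r)=4\mu(\{1\})^2,\qquad \kappa\le h\le4 . \tag{11}
$$

### B. Amplification of volleys

Linear stability allows $h=4$, whereas Eq. (6) has $\bar p_d=2d+1$ and $h=2$. The difference is explained by the following statement, proven in Appendix B.

*For every $h\in(2,4]$ there is $\delta>0$ with the following property. If Eq. (9) holds and, for some $D>0$,*
$$
|p_d-hd|\le\delta D\qquad\text{for all }0\le d\le D, \tag{12}
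$$
*then there is a response whose stationary state is not Lyapunov stable.*

The mechanism resembles a bouncing ball. The kernel $hd$ integrates the activity twice, so accumulated inhibition acts as a height and the firing threshold as a floor. A ball arriving at speed $V$ can penetrate the floor by $V$ in one time step. The resulting volley of size $V$ sends it back at speed $(h-1)V$, which exceeds $V$ when $h>2$.

The difficulty is that Eq. (12) does not control the increments of $p_d$. The errors in the height may be far larger than the distance traveled in one step. The proof overcomes this by choosing the response as the solution evolves.

### C. Distributions with a bounded number of peaks

The lower bound in Eq. (4) follows from Eq. (3). If the upper bound failed, there would be a sequence as in Section IV A, with at most $k$ peaks and $\kappa>2$. Equation (11) then gives $2<h\le4$.

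The number of sign changes cannot increase in a pointwise limit, so $\bar p_d$ is eventually monotone. Karamata's Tauberian theorem [10, Sec. XIII.5] states that a nonnegative, eventually monotone sequence whose generating function is asymptotic to $h(1-r)^{-2}$ satisfies $\bar p_d\sim hd$.

We can therefore fix $D$ such that $|\bar p_d-hd|\le\delta D/2$ for $0\le d\le D$. For large $m$ in the subsequence, Eq. (12) holds. This contradicts global stability and proves Eq. (4).

### D. Arbitrary distributions

If Eq. (5) failed, there would be a sequence with $\kappa\ge4$. Equation (11) would force $\mu$ to be the unit mass at $1$. Then $\bar P(z)=(1+z)^2/(1-z)^2$, so $\bar p_d=4d$ for $d\ge1$. Equation (12) would hold for large $m$ in the subsequence, with $h=4$ and $D=2/\delta$. This contradiction proves Eq. (5).

## V. Time-dependent stimuli

Finally, we return to the error function in Eq. (1) and let $S$ depend on time. Call the network *entrainable* if, for every bounded stimulus $S(t)$, all solutions are Lyapunov stable and approach one another. By Section III A, uniform delays make the network entrainable for $K<m$. We now prove that *for any distribution, entrainability requires $K\le25m/12$.*

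Fix $1\le d\le m$ and $\lambda,\epsilon\in(0,1]$. Every sequence in $(-1,1)$ of period $d$ solves Eq. (1) for a suitable stimulus of period $d$. Choose the sequence so that the slope of $F$, relative to its maximum, is $\lambda$ at multiples of $d$ and $\epsilon$ at other times.

Let $P_d(z)=\sum_jp_{jd}z^j$, and suppose that $1+\lambda(P_d(z)-1)=0$ for some $|z|<1$. At $\epsilon=0$, the linearized equation has the growing solution $\Delta(jd)=z^{-j}$, with $\Delta=0$ at other times. A Floquet multiplier stays outside the unit circle for small $\epsilon>0$, so the periodic solution is unstable.

Entrainability thus requires $P_d$ to omit $(-\infty,0]$ in the open disk. Its linear coefficient $p_d$ is then at most $4$, as in Eq. (9). Moreover, $-p_d$ is the sum of the reciprocal roots of $P_d$, so $p_d\le\lfloor m/d\rfloor$. Hence
$$
K\le\sum_{d=1}^m\min\{4,\lfloor m/d\rfloor\}=\sum_{j=1}^4\lfloor m/j\rfloor\le\frac{25}{12}m .
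$$

## VI. Discussion

Reshaping the distribution of delays raises the globally stable gain from $m$ to order $m^2$. For a bounded number of peaks, the distribution given by Eq. (6) is asymptotically optimal.

A similar factor of two separates the best convergence exponents for quadratic and for general smooth strongly convex minimization [11,12]. The lower bound there uses high-dimensional functions, whereas our destabilizing response is scalar. Fixing a function only where the trajectory has already been is an idea taken from the resisting oracles of that field [13].

Two questions remain. We have not proved Eq. (4) for an unbounded number of peaks. In that case $\mu$ may have further atoms, which modulate the kernel and can violate Eq. (12), and we obtain only Eq. (5), with no explicit gap. Also, the upper bounds in Eqs. (4) and (5) concern the worst response. For the error function alone, with arbitrary constant $S$, Eq. (3) and the linear bound of [3] place the best constant between $2/\pi^2$ and $4/\pi^2$.

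## Appendix A

We prove Eq. (10). Let
$$
w=\frac{(1-r)^2}{r},\qquad L=\lceil4/w\rceil,\qquad n=m+L+2,\qquad \xi=2-2\cos\frac\pi n .
$$
Since $\xi\sim\pi^2/m^2$, it suffices to show that
$$
P(1)\le(1+w/\xi)P(r). \tag{A1}
$$
As in [3], the main task is to handle the sign changes of $\operatorname{Im}P$ on the unit circle.

Put $x=2-2\cos\theta$ and $d\nu=(2/\pi)\sin^2\theta\,d\theta$ on $[0,\pi]$. Write $\operatorname{Im}P(e^{i\theta})=Q(x)\sin\theta$, where $Q$ is a polynomial of degree at most $m-1$. The expansion $\sin\theta/(z+z^{-1}-2\cos\theta)=\sum_{d\ge1}z^d\sin d\theta$ gives
$$
P(z)-1=\int\frac{Q(x)}{x+\zeta}\,d\nu,\qquad \zeta=z+z^{-1}-2,\quad 0<|z|<1 . \tag{A2}
$$
By radial limits and dominated convergence, this also holds at $z=1$, and at points $e^{i\theta}$ with $0<\theta<\pi$ where $Q$ vanishes.

Let $a_1<b_1<a_2<b_2<\cdots$ be the sign changes of $Q$ in $(0,4)$, with the point $4$ appended if their number is odd. Since $p_d\ge0$, we have $Q>0$ for $0\le\theta<\pi/m$. Hence every $a_j$ exceeds $\xi$. Define
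$$
\Gamma(x)=\prod_j\frac{x-b_j}{x-a_j}.
$$
Then $Q\Gamma$ is a polynomial of degree at most $m-1$, nonnegative on $[0,4]$. All residues of $\Gamma$ are negative by interlacing, and $0<\Gamma(-w)\le\Gamma(0)$.

Using $\sin^2\theta=x(1-x/4)$, we obtain
$$
\int Q\Gamma\,\frac{x-\xi}{x}\Big(1-\frac x4\Big)^Ld\nu=\frac2\pi\int_0^\pi Q\Gamma\,(x-\xi)\Big(1-\frac x4\Big)^{L+1}d\theta\ge0 .
$$
Indeed, the last integrand is a cosine polynomial of degree less than $n$. Its mean equals its average over the $n$ points $\theta=(2j+1)\pi/n$, and $x\ge\xi$ at all of them.

The function $(x+w)(1-x/4)^L$ is nonincreasing on $[0,4]$, because $L\ge4/w$. If $c>0$ is its value at $\xi$, then
$$
\frac{c\,(x-\xi)}{x+w}\ge(x-\xi)\Big(1-\frac x4\Big)^L\qquad(0\le x\le4).
$$
Consequently,
$$
\int Q(x)\,\Gamma(x)\frac{x-\xi}{x(x+w)}\,d\nu\ge0 . \tag{A3}
$$

Expand in partial fractions:
$$
\Gamma(x)\frac{x-\xi}{x(x+w)}=-\frac{\xi\,\Gamma(0)}{w\,x}+\frac{(w+\xi)\Gamma(-w)}{w\,(x+w)}+\sum_j\frac{e_j}{x-a_j}.
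$$
Here $e_j<0$, since $a_j>\xi$, and the residues add up to $1$. Write $a_j=2-2\cos\theta_j$. Equations (A2) and (A3) give
$$
-\frac{\xi\,\Gamma(0)}{w}P(1)+\frac{(w+\xi)\Gamma(-w)}{w}P(r)+\sum_je_jP(e^{i\theta_j})\ge1 .
$$
Each $P(e^{i\theta_j})$ is real and therefore positive. Dropping these terms and using $\Gamma(-w)\le\Gamma(0)$ proves Eq. (A1).

## Appendix B

We prove the statement of Section IV B, writing $x_t$ for $X(t)$.

### 1. Notation

Let $R=h/2\in(1,2]$. Fix $\gamma>0$ and $C_0>0$ such that
$$
e^{4\gamma}=\sqrt R,\qquad \sqrt R\,(C_0/R+20)\le C_0 .
$$
All constants in $O(\cdot)$ depend only on $h$, and $\eta>0$ is sufficiently small in terms of $h$.

Put $\delta=\eta^4$ and $N=\eta^2D$. The case $d=0$ of Eq. (12) gives $N\ge\eta^{-2}$. For $d>D$, Eq. (9) gives $|p_d-hd|\le4d\le4\eta^2N(d/N)^2$. Thus
$$
|p_d-hd|=O(\eta^2Ne^{\gamma d/N})\qquad\text{for all }d\ge0 .
$$

For a sequence that vanishes in the distant past, define the height $Y$, the ideal height $Z$, the velocity $V$ and the weighted mass $M$:
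$$
Y_t=\sum_{d\ge0}\frac{p_d}{hN}x_{t-d},\quad Z_t=\sum_{d\ge0}\frac dNx_{t-d},\quad V_t=\sum_{d\ge0}x_{t-d},\quad M_t=\sum_{d\ge0}e^{\gamma d/N}|x_{t-d}| .
$$
They satisfy
$$
Z_t=Z_{t-1}+\frac{V_{t-1}}N,\quad V_t=V_{t-1}+x_t,\quad Z_t=O(M_t),\quad Y_t=Z_t+O(\eta^2M_t). \tag{B1}
$$

Let $G$ be a function with $G(y)=y$ for $y\le0$ and all difference quotients in $[1,1+\eta]$. Define $f$ by
$$
f(v)=v\quad(v\ge0),\qquad f\big(-hNy-G(y)/N\big)=-G(y)/N\quad(y\ge0).
$$
This function is nondecreasing and 1-Lipschitz. Boundedness will be restored at the end.

Given the past, let $y$ be the unique real solution of $v(t)=-hNy-G(y)/N$. A *free step* sets $x_t=-G(y)/N$, which makes $Y_t=y$. If $y\ge0$, this is the true step of Eq. (2). If $y<0$, the true step is
$$
x_t=v(t)\ge hN|y|,\qquad Y_t=0 . \tag{B2}
$$
In both cases the true step has the form $x_t=u_t-G(Y_t)/N$, with $u_t\ge0$ and $Y_t\ge0$.

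### 2. The induction

Start from $x_0=1$, $x_t=0$ for $t<0$, and $G(y)=y$. Call $T$ a *launch of size $A>0$* if
$$
V_T=A,\qquad Z_T\le10\eta A,\qquad M_T\le C_0A,\qquad \max_{t\le T}Y_t\le A/R . \tag{B3}
$$
Time $0$ is a launch of size $1$.

Given a launch, we produce another at a time $T'\in(T,T+4N]$, of size $A'\ge RA$. We change $G$ only above $A/R$, so the solution up to time $T$ is unaffected. The condition on $M_{T'}$ will follow from
$$
\sum_{T<t\le T'}|x_t|\le20A', \tag{B4}
$$
because then $M_{T'}\le\sqrt R\,(C_0A+20A')\le C_0A'$.

### 3. Leaving the floor

Run Eq. (2) until $T_1=T+\lceil\eta N\rceil$. Let $U$ and $\Sigma$ be the sums of $u_t$ and of $G(Y_t)/N$ over $T<t\le T_1$. On this interval,
$$
A-\Sigma\le V_t\le A+U,\qquad Z_t\le10\eta A+2\eta(A+U),\qquad M_t=O(A+U+\Sigma),
$$
and $\Sigma\le4\eta\max Y_t$. Equation (B1) then gives $\max Y_t=O(\eta(A+U))$ and $\Sigma=O(\eta^2(A+U))$. Hence
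$$
A_1\equiv V_{T_1}=(1-O(\eta^2))(A+U).
$$

If $U\ge2A$, these estimates give Eqs. (B3) and (B4) at $T'=T_1$, with $A'=A_1\ge2A\ge RA$. The induction step is then complete.

Assume from now on that $U<2A$. Since $Y_T\ge0$, we have $Z_T\ge-O(\eta^2A)$. It follows that
$$
(1-O(\eta^2))A\le A_1\le3A,\qquad \tfrac12\eta A\le Z_{T_1}=O(\eta A),\qquad M_{T_1}=O(A).
$$
All heights up to time $T_1$ are at most $B\equiv A/R$.

### 4. A family of free flights

For $0\le s\le\eta$, let $G_s$ agree with $G$ up to $B$ and have slope $1+s$ above $B$. Continue from $T_1$ by free steps with $G_s$, as long as $\psi_t\equiv(t-T_1)/N\le4$. A superscript $s$ marks this continuation.

Since $|x_t^s|=O(M_t^s/N)$, we have $M^s_t\le(1+O(1/N))M^s_{t-1}$, and so $M_t^s=O(A)$. Thus $x_t^s=-[Z_t^s+O(\eta A)]/N$. By Eq. (B1), each step rotates $(Z,V)$ through the angle $1/N$, with an error $O(\eta A/N)$. Summing the errors gives
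$$
Z_t^s=A_1\sin\psi_t+O(\eta A),\quad V_t^s=A_1\cos\psi_t+O(\eta A),\quad Y_t^s=Z_t^s+O(\eta^2A). \tag{B5}
$$

Let $\tau(s)$ be the first $t>T_1$ with $Y_t^s<0$. While $\psi_t\le1$ the velocity is positive, so $Z_t^s\ge\eta A/2$ and $Y_t^s>0$. Equation (B5) now shows that $\tau(s)$ exists and that $\psi_{\tau(s)}=\pi+O(\eta)$.

For $s<s'$, put $\tilde x=(x^s-x^{s'})/(s'-s)$, and form $\tilde Y,\tilde Z,\tilde V,\tilde M$ from it. This sequence vanishes up to time $T_1$, and afterwards
$$
N\tilde x_t=(Y_t^{s'}-B)_+-k_t\tilde Y_t,\qquad 1\le k_t\le1+\eta .
$$
Hence $|\tilde x_t|=O((A+\tilde M_t)/N)$, which gives $\tilde M_t=O(A)$. Therefore
$$
N\tilde x_t=(A_1\sin\psi_t-B)_+-\tilde Z_t+O(\eta A).
$$
This is the same rotation with a forcing term. Summing as before,
$$
\tilde Y_t=\int_0^{\psi_t}\sin(\psi_t-\sigma)(A_1\sin\sigma-B)_+\,d\sigma+O(\eta A).
$$

Let $J$ be the value of this integral at $\psi_t=\pi$. Because $R>1$, the ratio $J/A$ lies between positive constants depending only on $h$. Whenever $\psi_t=\pi+O(\eta)$, we thus have
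$$
Y_t^s-Y_t^{s'}=(s'-s)\,J\,(1+O(\eta)). \tag{B6}
$$
In particular, $\tau(s)$ is nonincreasing in $s$.

### 5. Choosing a hard landing

We count the possible landing times. Equations (B5) and (B6) give
$$
Z^0_{\tau(\eta)}\le\eta J+O(\eta^2A),\qquad Z^0_{\tau(0)-1}\ge-O(\eta^2A).
$$
In this range of times, $Z^0$ decreases by $(1+O(\eta))A_1/N$ per step. Since $N\ge\eta^{-2}$,
$$
\tau(0)-\tau(\eta)+1\le(1+O(\eta))\frac{\eta JN}{A_1}.
$$

The level sets of $\tau$ are intervals that partition $[0,\eta]$. One of them must therefore contain points $s<s'$ with
$$
s'-s\ge(1-O(\eta))\frac{A_1}{JN}.
$$
Put $T'=\tau(s)=\tau(s')$. Since $Y^s_{T'}<0$, Eq. (B6) gives $Y^{s'}_{T'}\le-(1-O(\eta))A_1/N$.

We replace $G$ by $G_{s'}$. The true solution follows the free flight until time $T'-1$, and Eq. (B2) gives $x_{T'}\ge(h-O(\eta))A_1$. Since $V_{T'-1}=-(1+O(\eta))A_1$,
$$
A'\equiv V_{T'}\ge(h-1-O(\eta))A_1 .
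$$

The hypothesis $h>2$ means that $h-1>R$. For small $\eta$, we therefore have $A'\ge RA$ and $T'\le T+4N$. The remaining conditions hold as follows.

- Every height so far is at most $(1+O(\eta))A_1\le A'/R$.
- The value $Z_{T'}$ does not depend on $x_{T'}$, so it equals $Z^{s'}_{T'}\le O(\eta^2A)\le10\eta A'$.
- The first block, the flight and the last step contribute at most $2A_1$, $8A_1$ and $A'+2A_1$ to the sum in Eq. (B4). The total is at most $13A'$.

This completes the induction.

### 6. A bounded response

We have obtained launches $T_j\to\infty$ of sizes $A_j$, with corresponding functions $f_j$. The rescaled sequence $x^{(j)}_t=x_{T_j+t}/A_j$ solves Eq. (2) for $-T_j<t\le0$, with the function $f_j(A_jv)/A_j$. By Eq. (B3),
$$
|x_t^{(j)}|\le C_0e^{\gamma t/N}\quad(t\le0),\qquad \sum_{t\le0}x_t^{(j)}=1 .
$$

By the Arzelà–Ascoli theorem and a diagonal argument, there is a subsequence along which the functions converge locally uniformly and the sequences converge pointwise. The limit function is nondecreasing, 1-Lipschitz and zero at the origin. The limit sequence solves Eq. (2) for all $t\le0$ and tends to $0$ as $t\to-\infty$. It is not identically zero, because its sum is $1$ by dominated convergence.

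Truncating the limit function at the values $\pm C_0$ gives a response with the same solution. Initial states arbitrarily close to the stationary state $0$ thus evolve to a fixed nonzero state, so $0$ is not Lyapunov stable.
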